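# Efficient R-estimation of Common Principal Components from Arbitrarily Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a one-step estimator of common principal components, in fixed dimension, from the spatial signs of within-sample differences and the ranks of their lengths. The number $m$ of samples may grow as fast as the total sample size $n$, and ellipticity is relaxed to symmetry of the densities about the common principal hyperplanes. We assume that the empirical distribution of sample sizes and densities has a limit, under which each pair of axes is separated, with positive probability, by samples of size at least four. The estimator is then root-$n$ consistent without moment or smoothness conditions. If the average Fisher information also converges to that of the limit, assumed finite, the estimator is asymptotically normal and attains the local asymptotic minimax bound, which we compute. For $m=o(n)$, this is the parametric bound for known locations and densities. In particular, the efficiency that Hallin, Paindaveine and Verdebout (2014) reach at one prespecified $m$-tuple of elliptical densities is reached at all the densities they allow. A bivariate nonelliptical example shows that samples of size three do not suffice for consistency.

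Keywords and phrases: Common principal components, incidental parameters, orthant symmetry, ranks, R-estimation, semiparametric efficiency.

## 1 Introduction

Principal component analysis (PCA) describes a $k$-variate distribution through an orthonormal frame adapted to its dispersion. When the same variables are measured in $m$ populations, one frame may serve for all of them. This is the Common Principal Components (CPC) model of Flury (1984): the scatter matrices are $\boldsymbol\beta\boldsymbol\Lambda_i\boldsymbol\beta'$, $i=1,\dots,m$, with diagonal $\boldsymbol\Lambda_i$'s and a single orthogonal matrix $\boldsymbol\beta$. Flury estimated $\boldsymbol\beta$ by Gaussian likelihood, and robust variants were studied by Boente *et al.* (2002).

Hallin, Paindaveine and Verdebout (2014), hereafter HPV, combined robustness with efficiency. Their main result (Proposition 3.2; we use the numbering of the working paper) concerns a fixed number of elliptical populations with finite Fisher information, each supplying a positive fraction of the $n$ observations. It provides R-estimators that are root-$n$ consistent and asymptotically normal, and are efficient when the scores match the actual radial densities.

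Related rank-based efficiency results are available for elliptical shape (Hallin *et al.* 2006; Fortunati *et al.* 2020), for independent components (Ilmonen and Paindaveine 2011), and, through center-outward ranks, for general models with i.i.d. residuals (Hallin *et al.* 2026). All of them involve a single unknown density. For many populations, Wang *et al.* (2021) estimate shared eigenvectors consistently as either the number or the size of the samples diverges, dispensing with normality in the second case. We know of no efficiency theory for CPC with many small samples. There, each sample brings its own location and density, which cannot be estimated consistently, and one faces the incidental parameter problem of Neyman and Scott (1948). How well can $\boldsymbol\beta$ then be estimated, and can one estimator be optimal for small and large samples alike?

We answer both questions for fixed $k$ and orthant-symmetric densities, under a convergence condition on the design and an identifiability condition involving samples of size at least four. We construct a single R-estimator with the following properties.

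(i) It is root-$n$ consistent and yields asymptotically conservative inference, without moment or smoothness assumptions.

(ii) If the average Fisher information converges to the finite information of the limiting design, it is asymptotically normal and locally asymptotically minimax. The sample sizes may be bounded, divergent, or of both kinds.

(iii) If moreover $n/m\to\infty$, however slowly, it attains the parametric bound for known locations and densities.

We also show that, in the setting of (ii), the parametric bound is out of reach in the minimax sense whenever samples of bounded size carry a positive share of the information. Finally, four cannot be replaced by three in the identifiability condition. Under the assumptions of HPV, our asymptotic covariance matrix never exceeds theirs, whatever their scores.

HPV rank Mahalanobis distances, which requires locations and eigenvalues to be estimated. We instead rank the Euclidean lengths of within-sample differences. These ranks do not depend on $\boldsymbol\beta$, so that our statistics are smooth in $\boldsymbol\beta$ and cross-information quantities are obtained by differentiation. Symmetry makes the statistics exactly centered, so that no bias accumulates over the samples.

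Several ingredients are classical. Adaptation under symmetry goes back to Beran (1974), Stone (1975) and Bickel (1982). We estimate scores by the least-squares device of Cox (1985), with a growing family of odd functions as in Newey (1988). The use of a mixture model as the benchmark for incidental parameters follows Bickel and Klaassen (1986) and van der Vaart (1988); see also Pfanzagl (1993). The preliminary estimator applies the joint diagonalization criterion of Cardoso and Souloumiac (1996) to spatial Kendall matrices (Visuri *et al.* 2000). Our results are asymptotic, and we make no claim about finite-sample performance.

Section 2 gives the assumptions and the relevant information quantities. Section 3 defines the estimator and states its asymptotic properties and optimality. Section 4 treats ordinary PCA. The technical proofs are in the Appendix.

## 2 Main assumptions and Fisher information

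### 2.1 Orthant-symmetric densities

Fix $k\ge2$. A *sign matrix* is a matrix $\mathbf S=\operatorname{diag}(S_1,\dots,S_k)$ with $S_j=\pm1$. Let $\mathcal G$ be the set of probability densities $g$ on $\mathbb R^k$ such that $g(\mathbf{Sz})=g(\mathbf z)$ for all sign matrices. With the $L^1$ distance, $\mathcal G$ is a Polish space. It contains every centered elliptical density with diagonal scatter.

**Assumption (B1).** The observations are
$$\mathbf X_{ir}=\boldsymbol\theta_i+\boldsymbol\beta^{(n)}\mathbf Z_{ir},\qquad r=1,\dots,n_i,\quad i=1,\dots,m,\qquad \textstyle\sum_in_i=n,$$
where the $\mathbf Z_{ir}$'s are independent, $\mathbf Z_{ir}$ has density $g_i\in\mathcal G$, and the orthogonal matrices $\boldsymbol\beta^{(n)}$ converge to $\boldsymbol\beta$.

The nonrandom quantities $m,n_i,\boldsymbol\theta_i,g_i$ may all depend on $n$. A sequence of such specifications, including $\boldsymbol\beta^{(n)}$, is called an *array*. A frame is identified at best up to the order and signs of its columns. In asymptotic statements, we label the columns of our estimators so as to be closest to $\boldsymbol\beta$.

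Throughout, $\alpha=(j,h)$ denotes a pair with $1\le j<h\le k$. Put
$$\mathbf A_\alpha:=\mathbf e_h\mathbf e_j'-\mathbf e_j\mathbf e_h',\qquad \mathbf A(\mathbf a):=\sum_\alpha a_\alpha\mathbf A_\alpha .$$
The matrix $\mathbf G^{\boldsymbol\beta}$ with columns $\operatorname{vec}(\boldsymbol\beta\mathbf A_\alpha)$ is the matrix $\mathbf G_k^{\boldsymbol\beta}$ of HPV. For a function $f$ of one or several $k$-vectors, let
$$D_\alpha f(\mathbf z_1,\mathbf z_2,\dots):=\frac{d}{dt}f(e^{t\mathbf A_\alpha}\mathbf z_1,e^{t\mathbf A_\alpha}\mathbf z_2,\dots)\Big|_{t=0}.$$

Call $f$ *$\alpha$-odd* if applying a sign matrix $\mathbf S$ to all its arguments multiplies it by $S_\alpha:=S_jS_h$. If $f$ is $\alpha$-odd, the same operation multiplies $D_{\alpha'}f$ by $S_\alpha S_{\alpha'}$, because $\mathbf{SA}_{\alpha'}\mathbf S=S_{\alpha'}\mathbf A_{\alpha'}$. Hence, under any law invariant under sign matrices, and subject to integrability,
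$$\mathrm Ef=0,\qquad \mathrm E[f\tilde f]=0,\qquad \mathrm E[D_{\alpha'}f]=0\tag{2.1}$$
whenever $f$ is $\alpha$-odd, $\tilde f$ is $\alpha'$-odd, and $\alpha'\ne\alpha$.

### 2.2 Asymptotic behavior of sample sizes and densities

Let $\bar{\mathbb N}=\{1,2,\dots,\infty\}$ be the one-point compactification of the positive integers. The sample size and density attached to a randomly chosen observation have law
$$H_n:=\sum_{i=1}^m\frac{n_i}{n}\,\delta_{(n_i,g_i)} .$$

**Assumption (B2).** $H_n$ converges weakly to a probability measure $H$ on $\bar{\mathbb N}\times\mathcal G$.

Write $(N,g)$ for a generic point of that space. Let $\pi_N:=H(\{N\}\times\mathcal G)$, and let $\Pi_N$ be the conditional law of $g$ given $N$. Terms with $\pi_N=0$ are always omitted. Since $m/n=\int N^{-1}dH_n$, we have $m=o(n)$ if and only if $\pi_\infty=1$.

For independent $\mathbf Z_1,\mathbf Z_2$ with density $g\in\mathcal G$, the spatial Kendall matrix
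$$\boldsymbol\kappa(g):=\mathrm E\big[(\mathbf Z_2-\mathbf Z_1)(\mathbf Z_2-\mathbf Z_1)'/\|\mathbf Z_2-\mathbf Z_1\|^2\big]$$
is diagonal, with entries $\kappa_j(g)$ that are continuous in $g$. If $g$ is elliptical with scatter $\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, the direction of $\mathbf Z_2-\mathbf Z_1$ has the same law as in the Gaussian case. This gives
$$\kappa_j(g)=\int_0^\infty\frac{\lambda_j}{1+2t\lambda_j}\prod_{l=1}^k(1+2t\lambda_l)^{-1/2}dt,$$
so that $\kappa_j=\kappa_h$ if and only if $\lambda_j=\lambda_h$. The next condition thus extends the identifiability assumption (A2) of HPV.

**Assumption (B3).** For all $j<h$, $H\{(N,g):4\le N\le\infty,\ \kappa_j(g)\ne\kappa_h(g)\}>0$.

### 2.3 Fisher information

On $L^2$, we regard $D_\alpha$ as the generator of the unitary group $s\mapsto s(e^{t\mathbf A_\alpha}\cdot)$. It is a closed operator, whose domain consists of the functions $s$ for which the distributional derivative $(\mathbf A_\alpha\mathbf z)'\nabla s$ is square-integrable. For $\sqrt g$ in that domain, put
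$$\psi_{\alpha,g}:=-2D_\alpha\sqrt g/\sqrt g,\qquad I_\alpha(g):=4\|D_\alpha\sqrt g\|^2=\mathrm E_g\psi_{\alpha,g}^2 ;$$
otherwise put $I_\alpha(g):=\infty$. On $\{g=0\}$ we have $D_\alpha\sqrt g=0$ a.e., since the two one-sided difference quotients have opposite signs; we set $\psi_{\alpha,g}=0$ there.

Finiteness of $I_\alpha(g)$ means that the law of $e^{t\mathbf A_\alpha}\mathbf Z$ is differentiable in quadratic mean, with $\alpha$-odd score $\psi_{\alpha,g}$. For an i.i.d. sample from such a $g$, and $f$ bounded with bounded $D_\alpha f$, it follows that
$$\mathrm E[D_\alpha f(\mathbf Z_1,\dots,\mathbf Z_N)]=\mathrm E[f(\mathbf Z_1,\dots,\mathbf Z_N)\Psi_\alpha],\qquad \Psi_\alpha:=\sum_{r=1}^N\psi_{\alpha,g}(\mathbf Z_r).\tag{2.2}$$

The last assumption is not needed for root-$n$ consistency.

**Assumption (B4).** For all $\alpha$, $\int I_\alpha(g)\,dH_n\to\gamma^0_\alpha:=\int I_\alpha(g)\,dH<\infty$.

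Assumptions (B1)–(B4) hold in the setting of HPV, with $H=\sum_ir_i\delta_{(\infty,g_i)}$ and $r_i=\lim n_i/n$. By the law of large numbers, (B2) and (B4) also hold for almost every realization of an i.i.d. sequence $(n_i,g_i)$ with $\mathrm E[n_1(1+\sum_\alpha I_\alpha(g_1))]<\infty$.

The matrix $\boldsymbol\Gamma^0:=\operatorname{diag}(\gamma_\alpha^0)$ is the parametric information when all $\boldsymbol\theta_i$'s and $g_i$'s are known. To describe what remains of it in a sample of finite size $N$, draw $g$ from a law $\Pi$ on $\mathcal G$ and then $\mathbf Z_1,\dots,\mathbf Z_N$ i.i.d. from $g$. Put $\mathbf Y:=(\mathbf Z_{r+1}-\mathbf Z_r)_{r<N}$ and
$$\chi_\alpha:=\mathrm E[\Psi_\alpha\mid\mathbf Y],\qquad J_{\alpha,N}(\Pi):=\mathrm E\chi_\alpha^2 .$$
The conditional expectation also averages over $g$. In particular, $J_{\alpha,1}=0$.

**Lemma 2.1** *Let $\bar I:=\int I_\alpha\,d\Pi<\infty$. Then*

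*(i) $J_{\alpha,N}(\Pi)\le N\bar I$, with strict inequality if $\bar I>0$;*

*(ii) $J_{\alpha,N}(\Pi)/N\to\bar I$ as $N\to\infty$.*

The efficiency bound of our problem will be given by $\boldsymbol\Gamma:=\operatorname{diag}(\gamma_\alpha)$, where
$$\gamma_\alpha:=\sum_{N<\infty}\frac{\pi_N}{N}J_{\alpha,N}(\Pi_N)+\pi_\infty\int I_\alpha\,d\Pi_\infty .\tag{2.3}$$
By Lemma 2.1(i),
$$\gamma_\alpha\le\gamma^0_\alpha,\quad\text{with equality if and only if}\quad\int_{\{N<\infty\}}I_\alpha\,dH=0.\tag{2.4}$$

## 3 R-estimation of CPC

### 3.1 One-step R-estimation

The construction has one tuning parameter, an integer $L=L_n\ge4$ such that
$$L\to\infty\qquad\text{and}\qquad L\log L=o(\log n).\tag{3.1}$$
Cut every sample into consecutive blocks of size $L$ and at most one shorter block, and treat the blocks as separate samples.

This preserves (B1)–(B4), with the same $H$. Indeed, the density attached to an observation is unchanged, and so is its sample size unless that size exceeds $L$. For fixed $N_0<L$, the fraction of observations moved from a sample larger than $L$ to a block of size at most $N_0$ is at most $N_0/L$. When defining and analyzing the estimator, *we therefore assume that $n_i\le L$ for all $i$.*

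For $r<n_i$, let $\ell_{ir}:=\|\mathbf X_{i,r+1}-\mathbf X_{ir}\|$. Define the *signs* $\mathbf U_{ir}:=(\mathbf X_{i,r+1}-\mathbf X_{ir})/\ell_{ir}$, and let $R_{ir}$ be the *rank* of $\ell_{ir}$ among all these lengths, pooled over the samples.

The preliminary estimator $\hat{\boldsymbol\beta}$ is any measurable minimizer, over orthogonal matrices $\mathbf b=(\mathbf b_1,\dots,\mathbf b_k)$, of
$$\hat Q(\mathbf b):=\frac1n\sum_{i=1}^m\sum_{r=1}^{n_i-3}\sum_{j<h}(\mathbf b_j'\mathbf U_{ir})(\mathbf b_h'\mathbf U_{ir})(\mathbf b_j'\mathbf U_{i,r+2})(\mathbf b_h'\mathbf U_{i,r+2}).$$

**Lemma 3.1** *Under (B1)–(B3), $\hat{\boldsymbol\beta}-\boldsymbol\beta^{(n)}=O_{\mathrm P}(n^{-1/2})$.*

Summarize sample $i$ by $\mathbf W_i(\mathbf b):=(\mathbf b'\mathbf U_{ir},R_{ir}/n)_{r<n_i}$. Rotations and sign matrices act on the signs only. For each $N=2,\dots,L$, list all $\alpha$-odd monomials of degree at most $L$ in the $(k+1)(N-1)$ variables that summarize a sample of size $N$. Give these monomials the value zero on samples of any other size, and stack them, over all $N$, into a vector $\boldsymbol\Phi_\alpha$. By (3.1), its dimension is at most $L((k+1)L)^L=n^{o(1)}$.

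With all functions evaluated at $\mathbf W_i(\hat{\boldsymbol\beta})$, put
$$\hat{\mathbf T}_\alpha:=\frac1n\sum_i\boldsymbol\Phi_\alpha,\qquad \hat{\mathbf d}_\alpha:=\frac1n\sum_iD_\alpha\boldsymbol\Phi_\alpha,\qquad \hat{\mathbf M}_\alpha:=\frac1n\sum_i\boldsymbol\Phi_\alpha\boldsymbol\Phi_\alpha',$$
$$\hat{\mathbf c}_\alpha:=(\hat{\mathbf M}_\alpha+L^{-3}\mathbf I)^{-1}\hat{\mathbf d}_\alpha,\qquad\hat\gamma_\alpha:=\hat{\mathbf c}_\alpha'\hat{\mathbf d}_\alpha .$$
Here $\hat{\mathbf c}_\alpha'\boldsymbol\Phi_\alpha$ is an estimated score function and $\hat\gamma_\alpha$ is its cross-information. The proposed estimator is
$$\tilde{\boldsymbol\beta}:=\hat{\boldsymbol\beta}\,e^{\mathbf A(\hat{\mathbf a})},\qquad \hat a_\alpha:=\hat{\mathbf c}_\alpha'\hat{\mathbf T}_\alpha/\hat\gamma_\alpha,\tag{3.2}$$
with $\hat a_\alpha:=0$ if $\hat\gamma_\alpha=0$. It is orthogonal and, for every $n$, depends on the data only through the signs and ranks. These signs and ranks are not distribution-free, a property we shall not need.

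The labelling of $\hat{\boldsymbol\beta}$ is immaterial. Let $\mathbf P$ be a signed permutation matrix, with $\mathbf{PA}_\alpha\mathbf P'=\pm\mathbf A_{\alpha^*}$. Then $\boldsymbol\Phi_\alpha(\mathbf W_i(\mathbf{bP}))$ is a fixed signed permutation of $\boldsymbol\Phi_{\alpha^*}(\mathbf W_i(\mathbf b))$. Replacing $\hat{\boldsymbol\beta}$ by $\hat{\boldsymbol\beta}\mathbf P$ therefore turns $\hat\gamma_\alpha$ into $\hat\gamma_{\alpha^*}$ and $\hat a_\alpha$ into $\pm\hat a_{\alpha^*}$, hence $\tilde{\boldsymbol\beta}$ into $\tilde{\boldsymbol\beta}\mathbf P$.

### 3.2 Asymptotic results

Let $F_n(t):=n^{-1}\sum_i\sum_{r<n_i}\mathrm P(\ell_{ir}\le t)$. The vectors
$$\mathbf V_i:=\big(\boldsymbol\beta^{(n)\prime}\mathbf U_{ir},F_n(\ell_{ir})\big)_{r<n_i},\qquad i=1,\dots,m,$$
are independent, and their laws are invariant under sign matrices. Define
$$\mathbf d_\alpha:=\frac1n\sum_i\mathrm E[D_\alpha\boldsymbol\Phi_\alpha(\mathbf V_i)],\qquad\mathbf M_\alpha:=\frac1n\sum_i\mathrm E[\boldsymbol\Phi_\alpha\boldsymbol\Phi_\alpha'(\mathbf V_i)],\qquad \mathbf c_\alpha:=(\mathbf M_\alpha+L^{-3}\mathbf I)^{-1}\mathbf d_\alpha,$$
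$$\Delta_\alpha:=n^{-1/2}\sum_i\mathbf c_\alpha'\boldsymbol\Phi_\alpha(\mathbf V_i),\qquad \gamma_{\alpha,n}:=\mathbf c_\alpha'\mathbf d_\alpha,\qquad v_{\alpha,n}:=\mathbf c_\alpha'\mathbf M_\alpha\mathbf c_\alpha\le\gamma_{\alpha,n}.$$
The next lemma shows that $\Delta_\alpha$ captures all of the information (2.3).

**Lemma 3.2** *Under (B1)–(B3) and (3.1), $\liminf_n\gamma_{\alpha,n}>0$. If (B4) also holds, then $\gamma_{\alpha,n}$ and $v_{\alpha,n}$ both converge to $\gamma_\alpha$, which is therefore positive.*

Write $O^*(t_n)$ for a quantity whose Euclidean norm is $O_{\mathrm P}(t_nn^\varepsilon)$ for every $\varepsilon>0$.

**Proposition 3.1** *Under (B1)–(B3) and (3.1), $\hat\gamma_\alpha=\gamma_{\alpha,n}+O^*(n^{-1/2})$ and*
$$n^{1/2}\big(\boldsymbol\beta^{(n)\prime}\tilde{\boldsymbol\beta}-\mathbf I_k\big)=\sum_\alpha\frac{\Delta_\alpha}{\gamma_{\alpha,n}}\mathbf A_\alpha+O^*(n^{-1/2}).$$

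By (2.1), the $\Delta_\alpha$'s are centered and uncorrelated, with variances $v_{\alpha,n}$. Thus $\Delta_\alpha/\gamma_{\alpha,n}$ has variance at most $1/\gamma_{\alpha,n}=O(1)$. Both $\|\mathbf c_\alpha\|$ and $\gamma_{\alpha,n}$ are at most $n^{o(1)}$. Proposition 3.1 therefore gives
$$\mathcal Q_n:=\frac n4\sum_{\alpha=(j,h)}\hat\gamma_\alpha\big(\boldsymbol\beta_h^{(n)\prime}\tilde{\boldsymbol\beta}_j-\boldsymbol\beta_j^{(n)\prime}\tilde{\boldsymbol\beta}_h\big)^2=\sum_\alpha\frac{\Delta_\alpha^2}{\gamma_{\alpha,n}}+o_{\mathrm P}(1).$$
The summands of $\Delta_\alpha$ are bounded by $n^{-1/2+o(1)}$. Along any subsequence on which $v_{\alpha,n}/\gamma_{\alpha,n}\to\tau_\alpha\in[0,1]$ for all $\alpha$, Lindeberg's theorem shows that $(\Delta_\alpha/\gamma_{\alpha,n}^{1/2})_\alpha$ is asymptotically $\mathcal N(\mathbf 0,\operatorname{diag}(\tau_\alpha))$.

Under (B4), all $\tau_\alpha$'s equal one. Moreover, by (2.2), the parametric central sequence $\Delta^0_\alpha:=n^{-1/2}\sum_{i,r}\psi_{\alpha,g_i}(\mathbf Z_{ir})$ then satisfies
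$$\mathrm E(\Delta_\alpha-\Delta_\alpha^0)^2=v_{\alpha,n}-2\gamma_{\alpha,n}+\int I_\alpha\,dH_n\to\gamma_\alpha^0-\gamma_\alpha .$$
Together with (2.4), these facts prove the main result.

**Proposition 3.2** *Let (B1)–(B3) and (3.1) hold.*

*(i) We have $\tilde{\boldsymbol\beta}-\boldsymbol\beta^{(n)}=O_{\mathrm P}(n^{-1/2})$, and $\limsup_n\mathrm P(\mathcal Q_n>t)\le\mathrm P(\chi^2_{k(k-1)/2}>t)$ for all $t>0$.*

*(ii) If (B4) holds, then $\mathcal Q_n$ is asymptotically $\chi^2_{k(k-1)/2}$, $\hat\gamma_\alpha\to\gamma_\alpha$ in probability, and*
$$n^{1/2}\operatorname{vec}(\tilde{\boldsymbol\beta}-\boldsymbol\beta^{(n)})\xrightarrow{\mathcal L}\mathcal N\big(\mathbf 0,\mathbf G^{\boldsymbol\beta}\boldsymbol\Gamma^{-1}\mathbf G^{\boldsymbol\beta\prime}\big).$$

*(iii) If (B4) holds and $m=o(n)$, then $\boldsymbol\Gamma=\boldsymbol\Gamma^0$ and, with $\boldsymbol\Delta^0:=(\Delta^0_\alpha)_\alpha$,*
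$$n^{1/2}\operatorname{vec}(\tilde{\boldsymbol\beta}-\boldsymbol\beta^{(n)})=\mathbf G^{\boldsymbol\beta}(\boldsymbol\Gamma^0)^{-1}\boldsymbol\Delta^0+o_{\mathrm P}(1).$$

To compare with HPV, consider their setting, with actual radial densities $f_1,\dots,f_m$. Let $K_{f_i}$ be the corresponding optimal score functions, and let $K_i$ be the scores in use. All of them integrate to $k$ over $(0,1)$. Put $w_i:=r_i(\lambda_{ij}-\lambda_{ih})^2/(\lambda_{ij}\lambda_{ih})$.

At $\mathbf z=d\boldsymbol\Lambda_i^{1/2}\mathbf u$, with $d>0$ and $\|\mathbf u\|=1$, differentiation gives
$$\psi_{\alpha,g_i}(\mathbf z)=-\frac{d\,\dot f_i(d)}{f_i(d)}\,\frac{\lambda_{ij}-\lambda_{ih}}{(\lambda_{ij}\lambda_{ih})^{1/2}}\,u_ju_h,\qquad\text{so that}\qquad\gamma_\alpha=\frac{\sum_iw_i\int K_{f_i}^2}{k(k+2)}.$$
The covariance matrix (3.9) of HPV is $\mathbf G^{\boldsymbol\beta}\operatorname{diag}(\sigma_\alpha^2)\mathbf G^{\boldsymbol\beta\prime}$, where, by the Cauchy–Schwarz inequality,
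$$\sigma_\alpha^2=k(k+2)\frac{\sum_iw_i\int K_i^2}{\big(\sum_iw_i\int K_iK_{f_i}\big)^2}\ \ge\ \frac1{\gamma_\alpha}.$$
Equality holds only if $K_i=K_{f_i}$ a.e. for every $i$ with $w_i>0$. Hence $\tilde{\boldsymbol\beta}$ matches each estimator of HPV when its scores are correct in all nonspherical populations, and strictly improves on it otherwise.

### 3.3 Optimality

The covariance matrix in Proposition 3.2(ii) cannot be improved in the minimax sense, even with knowledge of $H$.

**Proposition 3.3** *Fix an array satisfying (B1)–(B4). Let $\mathcal A$ be the set of arrays satisfying (B1)–(B4) with the same sample sizes, the same $H$, and $\boldsymbol\beta^{(n)}=\boldsymbol\beta+O(n^{-1/2})$. Let $w\ge0$ be bounded and continuous on $\mathbb R^{k^2}$, with convex symmetric sublevel sets. Then every sequence of estimators $\mathbf b_n$ satisfies*
$$\sup_{\mathcal A}\,\liminf_n\,\mathrm E\,w\big(n^{1/2}\operatorname{vec}(\mathbf b_n-\boldsymbol\beta^{(n)})\big)\ge\mathrm E\,w(\mathbf G^{\boldsymbol\beta}\boldsymbol\xi),\qquad\boldsymbol\xi\sim\mathcal N(\mathbf 0,\boldsymbol\Gamma^{-1}).$$
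*The risk of $\tilde{\boldsymbol\beta}$ converges to the right-hand side along every array in $\mathcal A$.*

Suppose that $H$-almost every $g$ is nonspherical, that is, $\sum_\alpha I_\alpha(g)>0$. By (2.4), the parametric bound is then attainable over $\mathcal A$ *if and only if* $m=o(n)$.

The last result of this section shows that the sample size required in (B3) cannot be lowered in general.

**Proposition 3.4** *Let $k=2$ and $n_i=3$ for all $i$. There is a law $\Pi$, supported on four smooth positive densities in $\mathcal G$ with finite information and moments of all orders, such that $\Pi(\kappa_1\neq\kappa_2)>0$ and the following holds. No estimator is consistent for $\boldsymbol\beta$, up to the order and signs of its columns, along all arrays satisfying (B1), (B2) and (B4) with $H=\delta_3\otimes\Pi$.*

The example uses nonelliptical densities. It leaves open the minimal sample size within the elliptical subclass.

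## 4 R-estimation in PCA

For $m=1$ and a fixed density $g$, we have $H=\delta_{(\infty,g)}$, and Proposition 3.2 takes the following form.

**Proposition 4.1** *Let $\mathbf X_r=\boldsymbol\theta+\boldsymbol\beta\mathbf Z_r$, $r=1,\dots,n$, where the $\mathbf Z_r$'s are i.i.d. with density $g\in\mathcal G$ and the $\kappa_j(g)$'s are distinct. Under (3.1), $\tilde{\boldsymbol\beta}$ is root-$n$ consistent. If all $I_\alpha(g)$'s are finite, then $n^{1/2}\operatorname{vec}(\tilde{\boldsymbol\beta}-\boldsymbol\beta)$ is asymptotically centered normal, with the parametrically efficient covariance matrix $\mathbf G^{\boldsymbol\beta}\operatorname{diag}(1/I_\alpha(g))\mathbf G^{\boldsymbol\beta\prime}$.*

Proposition 4.1 of HPV gives efficiency at one chosen elliptical family. Here it holds at all these densities simultaneously, elliptical or not.

## A Appendix

We drop the index $\alpha$ when it is fixed. Constants $C$ do not depend on $n$.

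**Proof of Lemma 2.1.** (i) Since $\mathrm E\Psi^2=N\bar I$, the inequality is Jensen's. The case $N=1$ is trivial, so let $N\geq2$ and suppose that equality holds. Then $\Psi$ is a.s. a function of $\mathbf Y$. For $\Pi$-almost every $g$, there is thus a function $\varphi$ such that
$$\psi_g(\mathbf z)+\sum_{r=2}^N\psi_g(\mathbf z+\mathbf u_r)=\varphi(\mathbf u)$$
for almost all $(\mathbf z,\mathbf u)$ with $g(\mathbf z)\prod_rg(\mathbf z+\mathbf u_r)>0$. By Fubini's theorem, there is a sequence $\mathbf u^{(l)}\to\mathbf 0$, for each term of which the identity holds for almost all such $\mathbf z$.

Translations are continuous for local convergence in measure. Hence, for $\mathbf Z\sim g$, we have $g(\mathbf Z+\mathbf u_r^{(l)})\to g(\mathbf Z)>0$ and $\psi_g(\mathbf Z+\mathbf u_r^{(l)})\to\psi_g(\mathbf Z)$ in probability. So $N\psi_g(\mathbf Z)$ is the limit in probability of the constants $\varphi(\mathbf u^{(l)})$. Being centered, it vanishes, and $\bar I=0$.

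(ii) We have
$$\bar I-J_N(\Pi)/N=\min_f\mathrm E\big(f(\mathbf Y)-N^{-1/2}\Psi\big)^2.\tag{A.1}$$
Let $f_1=0,f_2,\dots$ be $\alpha$-odd functions in $C_c^\infty(\mathbb R^k)$ that are uniformly dense among the continuous $\alpha$-odd functions vanishing at infinity. For every $g\in\mathcal G$, they are dense in the $\alpha$-odd part of $L^2(g)$. Put $e_l(g):=\mathrm E_g(f_l-\psi_g)^2$. Given $\varepsilon>0$, dominated convergence provides $l_0$ with $\int\min_{l\le l_0}e_l\,d\Pi<\varepsilon$. Let $l(g)$ be the smallest minimizing index.

Work conditionally on $g$. Let $\hat{\boldsymbol\theta}$ be the coordinatewise median of the midpoints $(\mathbf Z_{2r-1}+\mathbf Z_{2r})/2$, $r\le N/2$. We claim that $\hat{\boldsymbol\theta}=O_{\mathrm P}(N^{-1/2})$. Let $Z,Z'$ be independent copies of one coordinate, and choose $c>0$ with $\mathrm P(|Z|\le c)\ge1/2$. For $0<t\le c$, cover $[-c,c]$ by at most $3c/t$ disjoint intervals of length $t$. By symmetry and the Cauchy–Schwarz inequality,
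$$\mathrm P(|Z+Z'|\le t)=\mathrm P(|Z-Z'|\le t)\ge t/(12c).$$
The distribution function of a midpoint thus moves away from $1/2$ at least linearly on both sides of zero. Chebyshev's inequality for the empirical distribution function proves the claim.

The residuals $\mathbf Z_r-\hat{\boldsymbol\theta}$ are functions of $\mathbf Y$. Let $\hat l\le l_0$ minimize
$$\frac1N\sum_r(f_l^2-2Df_l)(\mathbf Z_r-\hat{\boldsymbol\theta})+lN^{-1/4}.$$
By (2.2), this criterion is $e_l(g)-I(g)+lN^{-1/4}+O_{\mathrm P}(N^{-1/2})$. Hence $\hat l=l(g)$ with probability tending to one.

An $\alpha$-odd function satisfies $f(-\mathbf z)=f(\mathbf z)$, so $\mathrm E_g\nabla f_l=\mathbf 0$. A second-order Taylor expansion gives
$$T_N:=N^{-1/2}\sum_rf_{\hat l}(\mathbf Z_r-\hat{\boldsymbol\theta})=T_N^0+o_{\mathrm P}(1),\qquad T_N^0:=N^{-1/2}\sum_rf_{l(g)}(\mathbf Z_r).$$
By dominated convergence, this also holds unconditionally.

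Now $\mathrm E(T_N^0-N^{-1/2}\Psi)^2<\varepsilon$ and $\sup_N\mathrm E(T_N^0)^4<\infty$. The truncations of $T_N$ and $T_N^0$ at $\pm B$ differ by $o(1)$ in $L^2$, and truncation moves $T_N^0$ by at most $C/B$ in $L^2$. Use the truncated $T_N$ in (A.1), and let $N\to\infty$, then $B\to\infty$. The upper limit of (A.1) is at most $\varepsilon$. $\square$

The next lemma draws the consequences of (B4). By Skorokhod's theorem, there are random elements $(N_n,g^{(n)})\sim H_n$ on a probability space $\Omega$ that converge a.s. to some $(N_*,g^*)\sim H$. Regard $s_n:=\sqrt{g^{(n)}}$ and $s:=\sqrt{g^*}$ as elements of $L^2(\Omega\times\mathbb R^k)$. Let $\pi_{N,n}$ and $\Pi_{N,n}$ be the analogues of $\pi_N$ and $\Pi_N$ for $H_n$.

**Lemma A.1** *Let (B2) and (B4) hold. Then*

*(i) $s_n\to s$ and $Ds_n\to Ds$ in $L^2(\Omega\times\mathbb R^k)$, so that $\int_{\{N\in B\}}I\,dH_n\to\int_{\{N\in B\}}I\,dH$ whenever $B$ is a finite set of integers or the complement of one;*

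*(ii) $\pi_{N,n}J_N(\Pi_{N,n})\to\pi_NJ_N(\Pi_N)$ for each finite $N$.*

**Proof.** (i) Dominated convergence gives $s_n\to s$. By (B4), $\|Ds_n\|\to\|Ds\|$. The graph of $D$ is a closed subspace, hence weakly closed, so $Ds_n\to Ds$ weakly. Convergence of the norms makes the convergence strong. Finally, $1\{N_n\in B\}\to1\{N_*\in B\}$ a.s.

(ii) Put $\rho_n:=1\{N_n=N\}\prod_{r=1}^Ns_n(\mathbf z_r)$, and define $\rho$ likewise from $(N_*,s)$. For each $\omega$, the functions $s_n(\omega)$ and $s(\omega)$ have norm one. The product rule, (i) and dominated convergence therefore give $\rho_n\to\rho$ and $D\rho_n\to D\rho$ in $L^2(\Omega\times\mathbb R^{kN})$.

Change variables to $(\mathbf z_1,\mathbf y)$, and let $\langle\cdot,\cdot\rangle_{\mathbf y}$ be the inner product over $(\omega,\mathbf z_1)$. With $0/0=0$,
$$\pi_{N,n}J_N(\Pi_{N,n})=4\int\frac{\langle\rho_n,D\rho_n\rangle_{\mathbf y}^2}{\|\rho_n\|_{\mathbf y}^2}\,d\mathbf y .$$
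The integrand is bounded by $\|D\rho_n\|_{\mathbf y}^2$, which converges in $L^1(d\mathbf y)$. Every subsequence has a further one along which $\rho_n$ and $D\rho_n$ converge in $\|\cdot\|_{\mathbf y}$ for almost all $\mathbf y$. Along it, the integrand converges wherever $\|\rho\|_{\mathbf y}>0$. At almost every other $\mathbf y$ we have $\|D\rho\|_{\mathbf y}=0$, so the integrand tends to zero. The generalized dominated convergence theorem concludes. $\square$

**Proof of Lemma 3.1.** Put $\mathbf o:=\boldsymbol\beta^{(n)\prime}\mathbf b$. Since $\mathbf U_{ir}$ and $\mathbf U_{i,r+2}$ are independent,
$$\mathrm E\hat Q(\mathbf b)=Q_n(\mathbf o):=\int(1-3/N)_+\sum_{j<h}\big(\mathbf o'\boldsymbol\kappa(g)\mathbf o\big)_{jh}^2\,dH_n .$$
The difference $\hat Q(\boldsymbol\beta^{(n)}\mathbf o)-Q_n(\mathbf o)$ is a quartic polynomial in $\mathbf o$. Its coefficients are $n^{-1}$ times sums of at most $n$ bounded, centered, 3-dependent variables, hence are $O_{\mathrm P}(n^{-1/2})$. By (B2), $Q_n$ converges uniformly to the corresponding integral $Q$ with respect to $H$.

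If $Q(\mathbf o)=0$, each column of $\mathbf o$ is an eigenvector of $\boldsymbol\kappa(g)$ for $H$-almost all $(N,g)$ with $N\ge4$. By (B3), no column has two nonzero entries. The zeros of $Q\geq0$ are thus exactly the signed permutation matrices, and $\hat{\boldsymbol\beta}$ is consistent.

With probability tending to one, we can then write $\hat{\boldsymbol\beta}=\boldsymbol\beta^{(n)}e^{\mathbf A(\mathbf a)}$, where $\mathbf a=o_{\mathrm P}(1)$. Uniformly in $n$,
$$Q_n(e^{\mathbf A(\mathbf a)})=\sum_\alpha a_\alpha^2\int(1-3/N)_+(\kappa_j-\kappa_h)^2dH_n+O(\|\mathbf a\|^3),$$
and the integrals have positive limits. Since $\hat Q$ is invariant under relabelling, $\hat Q(\hat{\boldsymbol\beta})\le\hat Q(\boldsymbol\beta^{(n)})$. It follows that $\|\mathbf a\|^2\le O_{\mathrm P}(n^{-1/2})\|\mathbf a\|$. $\square$

**Proof of Lemma 3.2.** Let $F_g$ be the distribution function of $\|\mathbf Z_2-\mathbf Z_1\|$ under $g$. By (B2),
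$$F_n=\int(1-1/N)F_g\,dH_n\ \to\ F:=\int(1-1/N)F_g\,dH$$
pointwise on $[0,\infty]$. The convergence is uniform because these functions are monotone and $F$ is continuous.

For a sample from $g$ with consecutive differences $\mathbf Y_r$, let $\mathbf V:=(\mathbf Y_r/\|\mathbf Y_r\|,F(\|\mathbf Y_r\|))_r$. For a polynomial $f$, put
$$\lambda(f,g):=\mathrm E_g[(2Df-f^2)(\mathbf V)].$$
This is bounded and continuous in $g$. Replacing $F$ by $F_n$ changes it by $o(1)$, uniformly in $g$.

*Step 1: a general lower bound.* Note that
$$\gamma_n=\max_{\mathbf x}\big\{2\mathbf x'\mathbf d-\mathbf x'\mathbf M\mathbf x-L^{-3}\|\mathbf x\|^2\big\}.$$
Fix integers $N_0,q\ge2$. Fix $\alpha$-odd polynomials $f_N$ for samples of size $N=2,\dots,N_0$, and $f$ for samples of size $q$. For large $n$, we can choose $\mathbf x$ such that $\mathbf x'\boldsymbol\Phi$ equals

- $f_N$ on samples of size $N\le N_0$;
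- the sum of $f$ over $\lfloor N/q\rfloor$ disjoint consecutive subsamples of size $q$, on samples of size $N_0<N\le L$.

Then $\|\mathbf x\|^2=O(L^2)$, so the penalty tends to zero. At $\mathbf V_i$, the terms from disjoint subsamples are independent and centered. Reading $\lfloor N/q\rfloor/N$ as $1/q$ at $N=\infty$, we obtain from (B2)
$$\liminf_n\gamma_n\ge\sum_{N=2}^{N_0}\frac{\pi_N}N\int\lambda(f_N,g)\,d\Pi_N+\int_{\{N>N_0\}}\frac{\lfloor N/q\rfloor}{N}\lambda(f,g)\,dH.\tag{A.2}$$

*Step 2: positivity.* Take $N_0=3$, $f_2=f_3=0$, $q=4$, and $f=t\,u_{1j}u_{1h}(u_{3j}^2-u_{3h}^2)$, where $\mathbf u_r$ is the $r$th sign. We have $D(u_ju_h)=u_j^2-u_h^2$, and the first and third signs are independent. Hence
$$\lambda(f,g)\ge2t(\kappa_j(g)-\kappa_h(g))^2-t^2.$$
By (B3), the right-hand side of (A.2) is positive for small $t>0$.

*Step 3: the sharp lower bound.* Assume (B4). Fix $N_1$, take $f_N=0$ for $N>N_1$, and let $N_0\to\infty$ in (A.2). This gives
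$$\liminf_n\gamma_n\ge\sum_{N=2}^{N_1}\frac{\pi_N}N\int\lambda(f_N,g)\,d\Pi_N+\frac{\pi_\infty}q\int\lambda(f,g)\,d\Pi_\infty.\tag{A.3}$$
Let $\pi_N>0$. By (2.2),
$$\int\lambda(f_N,g)\,d\Pi_N=J_N(\Pi_N)-\mathrm E\big(f_N(\mathbf V)-\chi\big)^2 .$$

Under $\Pi_N$, the law of $\|\mathbf Y_r\|$ is absolutely continuous with respect to $dF$. Also, $F$ is injective outside a $dF$-null set. So $\mathbf V$ determines $\mathbf Y$ a.s., and $\chi$ is a square-integrable $\alpha$-odd function of $\mathbf V$.

As $\mathbf V$ is bounded, polynomials are dense in $L^2$ of its law. The orthogonal projection onto $\alpha$-odd functions is $f\mapsto2^{-k}\sum_{\mathbf S}S_\alpha f(\mathbf S\,\cdot)$, which maps polynomials to polynomials. Hence $\sup_{f_N}\int\lambda(f_N,g)\,d\Pi_N=J_N(\Pi_N)$. In the same way, $\sup_f\int\lambda(f,g)\,d\Pi_\infty=J_q(\Pi_\infty)$ if $\pi_\infty>0$.

Take these suprema in (A.3) and let $N_1,q\to\infty$. Lemma 2.1(ii) yields $\liminf_n\gamma_n\ge\gamma$.

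*Step 4: the upper bound.* For samples of size $N$, $\mathbf c'\boldsymbol\Phi(\mathbf V_i)$ is one and the same bounded function $\varphi$ of the differences of the $\mathbf Z_{ir}$'s. By (2.2), under $\Pi_{N,n}$,
$$\mathrm E[2D\varphi-\varphi^2]=\mathrm E[2\varphi\chi-\varphi^2]\le J_N(\Pi_{N,n}).$$
Summing over $N$ and using Lemma 2.1(i), we get, for any $N_0$,
$$\gamma_n\le2\gamma_n-v_n\le\sum_{N\le N_0}\frac{\pi_{N,n}}NJ_N(\Pi_{N,n})+\int_{\{N>N_0\}}I\,dH_n .$$
By Lemma A.1, the right-hand side converges to
$$\gamma^{[N_0]}:=\sum_{N\le N_0}\frac{\pi_N}NJ_N(\Pi_N)+\int_{\{N>N_0\}}I\,dH,\tag{A.4}$$
which decreases to $\gamma$ as $N_0\to\infty$. In view of Step 3, both $\gamma_n$ and $2\gamma_n-v_n$ converge to $\gamma$. $\square$

**Proof of Proposition 3.1.** The coordinates of $\boldsymbol\Phi_\alpha$ are products of at most $L$ factors bounded by one. They, and their first two derivatives along rotations, are bounded by $CL^2$. The coordinates of $\boldsymbol\Phi_\alpha$ and $D_{\alpha'}\boldsymbol\Phi_\alpha$ are also $CL^2$-Lipschitz in each rank variable. Fixed powers of $L$ and of the dimension of $\boldsymbol\Phi_\alpha$ are $n^{o(1)}$.

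*Removing the ranks.* The rank $R_{ir}$ is the sum of the indicators $1\{\ell_{i'r'}\le\ell_{ir}\}$. Apart from at most three of them, the lengths $\ell_{i'r'}$ are jointly independent of $\ell_{ir}$, and they are 1-dependent. Conditioning on $\ell_{ir}$ gives
$$\mathrm E\big(R_{ir}/n-F_n(\ell_{ir})\big)^2\le C/n.\tag{A.5}$$

Let $\boldsymbol\eta_i:=\boldsymbol\Phi_\alpha(\mathbf W_i(\boldsymbol\beta^{(n)}))-\boldsymbol\Phi_\alpha(\mathbf V_i)$. Change the sign of the $j$th coordinate of all $\mathbf Z_{ir}$'s in sample $i$. This preserves the joint law of the data and all lengths and ranks. It changes the sign of $\boldsymbol\eta_i$ and leaves the other $\boldsymbol\eta_{i'}$'s unchanged. The $\boldsymbol\eta_i$'s are therefore orthogonal in $L^2$, and (A.5) gives
$$\mathrm E\Big\|\frac1n\sum_i\boldsymbol\eta_i\Big\|^2=\frac1{n^2}\sum_i\mathrm E\|\boldsymbol\eta_i\|^2\le\frac{n^{o(1)}}{n^2}\sum_i\frac{n_i}n=n^{-2+o(1)}.\tag{A.6}$$

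*The estimated coefficients.* Consider $n^{-1}\sum_i\varphi(\mathbf W_i(\hat{\boldsymbol\beta}))$, with $\varphi=\boldsymbol\Phi_\alpha\boldsymbol\Phi_\alpha'$ or $\varphi=D_{\alpha'}\boldsymbol\Phi_\alpha$. Each of the following successive operations changes it by $O^*(n^{-1/2})$:

- replacing $\hat{\boldsymbol\beta}$ by $\boldsymbol\beta^{(n)}$, by Lemma 3.1;
- replacing $\mathbf W_i(\boldsymbol\beta^{(n)})$ by $\mathbf V_i$, by (A.5);
- taking expectations, by independence.

All inverse matrices involved have operator norm at most $L^3$. Consequently, $\hat{\mathbf c}_\alpha-\mathbf c_\alpha$ and $\hat\gamma_\alpha-\gamma_{\alpha,n}$ are $O^*(n^{-1/2})$. By (2.1), we also have
$$\frac1n\sum_iD_{\alpha'}\boldsymbol\Phi_\alpha(\mathbf W_i(\boldsymbol\beta^{(n)}))=1\{\alpha'=\alpha\}\,\mathbf d_\alpha+O^*(n^{-1/2}).\tag{A.7}$$

*The update.* Write $\hat{\boldsymbol\beta}=\boldsymbol\beta^{(n)}e^{\mathbf A(\mathbf a)}$ with $\mathbf a=O_{\mathrm P}(n^{-1/2})$. Then $\mathbf W_i(\hat{\boldsymbol\beta})$ is $\mathbf W_i(\boldsymbol\beta^{(n)})$ rotated by $e^{-\mathbf A(\mathbf a)}$. Taylor's formula, (A.6) and (A.7) yield
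$$\hat{\mathbf T}_\alpha=\frac1n\sum_i\boldsymbol\Phi_\alpha(\mathbf V_i)-a_\alpha\mathbf d_\alpha+O^*(n^{-1}).$$
Both leading terms are $O^*(n^{-1/2})$, the first because its summands are independent and centered. Since $\liminf_n\gamma_{\alpha,n}>0$,
$$\hat a_\alpha=n^{-1/2}\Delta_\alpha/\gamma_{\alpha,n}-a_\alpha+O^*(n^{-1}).$$
The result follows from $\boldsymbol\beta^{(n)\prime}\tilde{\boldsymbol\beta}=e^{\mathbf A(\mathbf a)}e^{\mathbf A(\hat{\mathbf a})}=\mathbf I_k+\mathbf A(\mathbf a+\hat{\mathbf a})+O^*(n^{-1})$. $\square$

**Proof of Proposition 3.3.** The last assertion follows from Proposition 3.2(ii). For the lower bound, we work with the original, uncut samples and use three classical results.

(a) Quadratic mean differentiability passes from a model to the law of a statistic. The new score is the conditional expectation of the original one (Le Cam and Yang 1988).

(b) Consider independent observations with densities $p_{nl}$ or $q_{nl}$, and functions $\psi_{nl}$ centered under $p_{nl}$. Suppose that, with expectations under $p_{nl}$ and for all $\varepsilon>0$,
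$$\sum_l\big\|\sqrt{q_{nl}}-\sqrt{p_{nl}}-\tfrac12n^{-1/2}\psi_{nl}\sqrt{p_{nl}}\big\|^2\to0,$$
$$\frac1n\sum_l\mathrm E\psi_{nl}^2\to\sigma^2,\qquad\frac1n\sum_l\mathrm E\big[\psi_{nl}^21\{|\psi_{nl}|>\varepsilon\sqrt n\}\big]\to0.$$
Then, under $\prod_lp_{nl}$, the log-likelihood ratio is $n^{-1/2}\sum_l\psi_{nl}-\sigma^2/2+o_{\mathrm P}(1)$, and its first term is asymptotically $\mathcal N(0,\sigma^2)$. This is Le Cam's criterion for local asymptotic normality (LAN); see Swensen (1985, Lemma 1).

(c) In a LAN experiment with local parameter $\mathbf a$ and nonsingular information $\mathbf J$, let the estimand be a constant plus $n^{-1/2}\mathbf{Ga}+o(n^{-1/2})$. For any estimator sequence and $w$ as in the proposition, the risk $r_n(\mathbf a)$ of the normalized error satisfies
$$\sup_{\mathcal S\text{ finite}}\liminf_n\max_{\mathbf a\in\mathcal S}r_n(\mathbf a)\ge\mathrm E\,w\big(\mathbf G\,\mathcal N(\mathbf 0,\mathbf J^{-1})\big)$$
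(van der Vaart and Wellner 1996, Theorem 3.11.5).

*An auxiliary experiment.* Fix $N_0$, and let $B:=\{N\le N_0:\pi_N>0\}$. Take $\boldsymbol\beta^{(n)}=\boldsymbol\beta e^{\mathbf A(\mathbf a)/\sqrt n}$. For each sample with $n_i\in B$, independently draw $g_i$ from $\Pi_{n_i}$ and $\boldsymbol\theta_i$ uniformly from a cube of side $t_n$. The other samples keep their given $\boldsymbol\theta_i$ and $g_i$.

Conditionally on the $\mathbf Z$'s, the first observation of a randomized sample is uniform on the cube shifted by a vector of length $\|\mathbf Z_{i1}\|$. Choose $t_n$ so large that $\sum_{i:n_i\in B}\mathrm E\min(1,k\|\mathbf Z_{i1}\|/t_n)\to0$. Up to $o(1)$ in total variation, uniformly in $\mathbf a$, the data then consist of three independent parts:

- uniform vectors whose law does not involve $\mathbf a$;
- the differences within the randomized samples;
- the remaining samples.

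*Local asymptotic normality.* For each $N\in B$, there are $n\pi_{N,n}/N$ i.i.d. difference vectors. By (a), their law is differentiable in quadratic mean with score $\sum_\alpha a_\alpha\chi_\alpha$. They thus satisfy the conditions of (b).

For the remaining observations, put $D_{\mathbf a}:=\sum_\alpha a_\alpha D_\alpha$. Rotations are strongly continuous isometries of $L^2(\Omega\times\mathbb R^k)$. Lemma A.1(i) therefore gives, in that space,
$$\sqrt n\big(s_n(e^{-\mathbf A(\mathbf a)/\sqrt n}\,\cdot)-s_n\big)=-\int_0^1(D_{\mathbf a}s_n)(e^{-t\mathbf A(\mathbf a)/\sqrt n}\,\cdot)\,dt\to-D_{\mathbf a}s,$$
as well as $D_{\mathbf a}s_n\to D_{\mathbf a}s$. After multiplication by $1\{N_n\notin B\}$, these limits give the first two conditions of (b).

For the third condition, consider $(D_{\mathbf a}s_n)^21\{2|D_{\mathbf a}s_n|>\varepsilon\sqrt n\,s_n\}$. It is dominated by a sequence that converges in $L^1$. Along subsequences on which $s_n$ and $D_{\mathbf a}s_n$ converge a.e., it tends to zero a.e., because $D_{\mathbf a}s=0$ a.e. on $\{s=0\}$. Its integral thus tends to zero.

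By (2.1), the scores of distinct pairs $\alpha$ are uncorrelated. The auxiliary experiment is therefore LAN with information $\operatorname{diag}(\gamma_\alpha^{[N_0]})$, as defined in (A.4). Hence (c) applies, with $\mathbf G=\mathbf G^{\boldsymbol\beta}$.

*Return to nonrandom arrays.* Let $H_n^*$ be the analogue of $H_n$ for the randomized array. By the law of large numbers and Lemma A.1(i), $H_n^*\to H$ and $\int I_\alpha\,dH_n^*\to\gamma_\alpha^0$ in probability. There are thus events $E_n$, of probability tending to one, on which these convergences hold at a deterministic rate.

The auxiliary risk is an average of risks at fixed $(\boldsymbol\theta_i,g_i)$'s, and $w$ is bounded. Given a finite set $\mathcal S$, we can therefore select, for each large $n$, some $\mathbf a\in\mathcal S$ and a realization in $E_n$ with risk at least $\max_{\mathcal S}r_n-o(1)$. These selections form an array in $\mathcal A$. The claimed bound thus holds with $\gamma_\alpha^{[N_0]}$ in place of $\gamma_\alpha$. Let $N_0\to\infty$. $\square$

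**Proof of Proposition 3.4.** Let $g_0(\mathbf z)\propto\exp(-(1+\|\mathbf z\|^2)^{1/2})$. Each partial derivative of $g_0$ is bounded in absolute value by a multiple of $g_0$. Put
$$P_2:=\partial_2^2-\partial_1^2,\qquad P_4:=\partial_1^4-6\partial_1^2\partial_2^2+\partial_2^4 .$$
For small $\varepsilon>0$ and $t:=3\varepsilon^2/8$, the functions
$$g_0+\varepsilon P_2g_0,\qquad g_0-\varepsilon P_2g_0,\qquad g_0+2tP_4g_0,\qquad g_0-tP_4g_0$$
are smooth positive densities in $\mathcal G$ with all moments. Their scores are $O(\|\mathbf z\|)$, so their information is finite. Let $\Pi$ give them probabilities $1/4,\ 1/4,\ 1/18,\ 4/9$.

*The Kendall eigenvalues.* Under the first two densities, $\mathbf Z_2-\mathbf Z_1$ has density $p\pm2\varepsilon P_2p+\varepsilon^2P_2^2p$, where $p:=g_0*g_0$ is radial. In polar coordinates $(r,\phi)$, $\kappa_1-\kappa_2$ is the integral of $\cos2\phi$ against this density. The first and last terms are invariant under exchange of the coordinates, and contribute nothing. Since $P_2p=-(p''-p'/r)\cos2\phi$,
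$$\kappa_1-\kappa_2=\mp2\pi\varepsilon\int_0^\infty(rp''-p')\,dr=\mp4\pi\varepsilon\,p(0)\ne0 .$$

*The law of the differences.* Identify frequencies with complex numbers $x$. The Fourier multipliers of $P_2$ and $P_4$ are $\operatorname{Re}x^2$ and $\operatorname{Re}x^4$. The law of the differences in a sample of size three is determined by $\int\prod_{r=1}^3\hat g(x_r)\,d\Pi$ on the set $x_1+x_2+x_3=0$, where $\hat g$ is the characteristic function. That integral is the rotation-invariant function $\prod_r\hat g_0(x_r)$ multiplied by
$$1+\frac{\varepsilon^2}2\sum_{r<l}\operatorname{Re}x_r^2\operatorname{Re}x_l^2-\frac t3\sum_r\operatorname{Re}x_r^4+\frac{2t^2}3\sum_{r<l}\operatorname{Re}x_r^4\operatorname{Re}x_l^4 .$$
The constraint $x_1+x_2+x_3=0$ implies $\sum_{r<l}x_r^2x_l^2=\frac12\sum_rx_r^4$. By the choice of $t$, the factor above reduces to
$$1+\frac{\varepsilon^2}4\sum_{r<l}\operatorname{Re}(x_r^2\bar x_l^2)+\frac{2t^2}3\sum_{r<l}\operatorname{Re}x_r^4\operatorname{Re}x_l^4 .$$
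This is unchanged when all $x_r$'s are multiplied by $e^{\mathrm i\pi/4}$. The law of the differences is thus invariant under the rotation $\mathbf O$ of angle $\pi/4$.

*Conclusion.* Randomize all $g_i$'s and $\boldsymbol\theta_i$'s as in the previous proof. The laws of the data under $\boldsymbol\beta=\mathbf I_2$ and $\boldsymbol\beta=\mathbf O$ are then at total variation distance $o(1)$. These two frames are not signed permutations of each other. Under one of them, any given estimator therefore stays a fixed distance away from all relabellings of the true frame, with probability at least $1/3$ for infinitely many $n$. Selecting realizations in the events $E_n$, as before, gives a nonrandom array satisfying (B1), (B2) and (B4) along which the estimator is inconsistent. $\square$
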